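# Offline Simulation Monitors Symmetric Losses of Mean-Field Pools at Rates Free of the Pool Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a fixed database of simulated portfolio values deliver accurate conditional risk estimates when the portfolio is very large and no parametric model is correct? We prove that it can for pools of names that diffuse, change rating, and default under bounded mean-field contagion of any strength. The loss may be any measurable symmetric function of the terminal states. At any date before the horizon, the conditional exceedance probabilities of all such losses lie close to one low-dimensional linear space. The distance decays faster than every power of that dimension, uniformly in the pool size. Least squares on $n$ retained paths therefore has mean squared error $O(n^{-1+\eta})$ for every $\eta>0$, and offline importance sampling attains the optimal order $1/n$. Neither bound depends on the number of names. Brownian common factors may enter the loss but may not drive the coefficients of the pool. The bounds count portfolio valuations, not running time.

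**Keywords:** simulation analytics • online risk monitoring • large pools • contagion • curse of dimensionality

## 1. Introduction

Valuing a large portfolio in many scenarios is slow, whereas risk managers need updated figures whenever the market moves. Jiang et al. (2019) proposed to keep the output of one offline study and learn from it the probability of a large terminal loss given the current state. They obtained root-$n$ estimation and exponentially accurate classification, assuming that a logistic model with a fixed basis is exactly right. They set nonparametric methods aside because there are too many risk factors.

This leaves open whether offline monitoring works for large portfolios without a correct parametric model. For arbitrary portfolios it does not (Section 5). We show that it does for *pools*, such as books of loans or insurance policies, whose loss depends on the states of the names but not on their numbering. The names may start in different states and belong to finitely many sectors. Each has its own Brownian noise, and they interact through a bounded mean field. The loss and the interaction kernel need not be continuous.

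For a pool of $d$ names and a fixed date $u$ before the horizon, we prove three results with constants independent of $d$.

1. For every $\gamma>0$, some $N$ basis functions approximate the conditional exceedance probability of *every* symmetric loss to mean squared error $O(N^{-\gamma})$ (Theorem 1).
2. Least squares on $n$ ordinary retained paths has mean squared error $O(n^{-1+\eta})$ for every $\eta>0$ (Corollary 1).
3. One offline sampling distribution gives an unbiased monitor with mean squared error $O(1/n)$, which is the optimal order. It also gives exponentially accurate classification away from the risk threshold (Theorem 2, Corollary 2, and Proposition 1).

No large-pool approximation is made. The results hold for every $d$, and the loss may depend on features that a limit theorem would discard.

The main difficulty is contagion. For independent names, a likelihood ratio averaged over permutations is known to have a bounded second moment. A direct change of measure to an interacting pool loses a power of the target accuracy. We show that the loss can be reduced to an arbitrarily small power by using a bounded number of independent pools. Composing many short periods then turns second-moment bounds into decay of every polynomial order.

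### 1.1. Literature Review

Methods for learning conditional risk from simulation include regression (Broadie et al. 2015), kernel smoothing (Hong et al. 2017), boosting (Cai et al. 2020), replicating martingales (Fernandez-Arjona and Filipović 2022), and kernel ridge regression (Wang et al. 2024). Their guarantees, where available, involve a specification error or smoothness assumptions. Likelihood ratio methods (Feng and Staum 2017, Zhang et al. 2017) can attain the order $1/n$, but their constants typically grow exponentially with the number of factors.

Large pools are usually treated through laws of large numbers and Gaussian corrections (Giesecke et al. 2013, Spiliopoulos et al. 2014, Sirignano and Giesecke 2018). These works allow systematic factors in the dynamics, which we do not. However, their approximation error is fixed by the pool size and cannot be reduced by further simulation.

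The closest mathematical results concern independent particles. The second-moment bound is that of the broken sample problem (Bai and Hsing 2005, Jiao et al. 2025). Han and Niles-Weed (2024) proved a counterpart for particles with different laws. Both appear in Lemma 2 and are not new. Approximation of mean-field laws by mixtures of products is also an established idea (Eldan 2018, Austin 2019), as is the statistical benefit of invariance (Bietti et al. 2021). To our knowledge, no earlier result gives the uniform approximation in Theorem 1, or the resulting rates, for interacting systems and arbitrary symmetric losses.

Section 2 defines the model, and Sections 3 and 4 give the positive results. Section 5 gives lower bounds, Section 6 an example, and Section 7 conclusions. Proofs are in the appendices.

## 2. Problem Statement

### 2.1. The Pool

Fix a finite set $\mathcal R$ of statuses and a directed graph of permitted transitions on it. A status may record a sector, a rating, or default, and absorbing statuses are allowed. Name $i$ has state $S_i(t)=(X_i(t),R_i(t))$ in $E=\mathbb R^a\times\mathcal R$. Write $\mathbf S=(S_1,\dots,S_d)$, and define the mean field
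$$M(t,x)=\frac1d\sum_{j=1}^d\kappa(t,x,S_j(t))\in\mathbb R^m .$$
With independent standard Brownian motions $W_i$,
$$dX_i(t)=b\big(t,S_i(t),M(t,S_i(t))\big)\,dt+dW_i(t).$$
The status $R_i$ moves along each outgoing edge $e$ at rate $\lambda_e(t,S_i(t),M(t,S_i(t)))$.

**Assumption 1.** *The functions $\kappa,b,\lambda_e$ are Borel and do not depend on $d$. For some $B\ge1$, we have $|\kappa|\le B$, $|b|\le B$, and $1/B\le\lambda_e\le B$. The functions $b$ and $\lambda_e$ are $B$-Lipschitz in their last argument. The initial states are deterministic, with $|X_i(0)|\le B$.*

The constant $B$ need not be small. For example, default rates may depend strongly on the fraction of names already in default. Girsanov's theorem defines the law $P$ of $\mathbf S$, which is a Markov process.

**Assumption 2.** *The loss $L(T)$ is a Borel function of $\mathbf S(T)$ that is invariant under permutations of the names.*

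This covers tranche waterfalls, default baskets settled at $T$, and payoffs on the worst few names. Because sectors are part of the state, different sectors may be treated differently. A Brownian common factor $F$ is represented by one driftless name with its own status, and it may enter the loss in any way. Thus correlated prices such as $\exp(X_i+F)$ are included.

### 2.2. Online Risk Monitoring

Let $\mathcal F$ be the set of symmetric Borel functions $f:E^d\to[0,1]$. It contains the indicator of $\{L(T)>y\}$ for each threshold $y$. The target is
$$p_t^f(\mathbf x)=\mathrm E[f(\mathbf S(T))\mid\mathbf S(t)=\mathbf x].$$
An *offline method* knows the dynamics and evaluates $f$ at $n$ scenarios before the market moves. It then outputs a function $\hat p_u$. The real path has law $P$ and is independent of these data.

Throughout, $u\in(0,T)$ is fixed. An estimate extends to $t\le u$ without further valuations: set $\hat p_t(\mathbf x)=\mathrm E[\hat p_u(\mathbf S(u))\mid \mathbf S(t)=\mathbf x]$, with the data held fixed. The error is then a martingale. For its right-continuous version, Doob's inequality gives
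$$\mathrm E\sup_{t\le u}\,(\hat p_t-p_t^f)^2(\mathbf S(t))\le4\,\mathrm E(\hat p_u-p_u^f)^2(\mathbf S(u)).\tag{1}$$

The letter $C$ denotes constants that may change from line to line. They may depend on the coefficients, the graph, $a,m,B,T,u$, and the stated exponents. **They never depend on $d$, the initial states, $f$, or $n$.**

## 3. Regression on Retained Paths

### 3.1. One Short Basis for All Portfolios

Our main result replaces the assumption of a correct regression model.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $\gamma>0$, there is a constant $C$ with the following property. For all $d,N\ge1$, there is a linear space $\mathcal V_N$ of functions on $E^d$, of dimension at most $N$, such that*
$$\sup_{f\in\mathcal F}\ \inf_{v\in\mathcal V_N}\mathrm E\,(p_u^f-v)^2(\mathbf S(u))\le CN^{-\gamma}.$$

The space depends on the dynamics, $d$, the initial states, and $u$. It does not depend on the portfolio or the loss threshold. The proof is in Appendix A.

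### 3.2. Online Risk Estimation

Suppose that an ordinary study has stored independent paths $\mathbf S^1,\dots,\mathbf S^n$ and responses $Y_j=f(\mathbf S^j(T))$. Regress $Y_j$ on $\mathbf S^j(u)$ by least squares over $\mathcal V_N$. Let $\hat p_u$ be the fit, truncated to $[0,1]$.

**Corollary 1.** *Suppose that Assumption 1 holds. For every $\eta>0$, there is a choice of $N=N(n)$ and $\mathcal V_N$ such that, for all $d$, $n$, and $f\in\mathcal F$,*
$$\mathrm E\sup_{t\le u}\,(\hat p_t-p_t^f)^2(\mathbf S(t))\le Cn^{-1+\eta}.$$

Under Assumption 2, the data used by Jiang et al. (2019) therefore support almost the parametric rate, however many names the pool contains.

## 4. Variance Reduction Through Importance Sampling

Choosing the offline scenarios removes the factor $n^\eta$ and the bias.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $d$, there are a probability measure $\nu$ on $E^d$ and a weight function $w$ such that $V(\mathbf x)=\int w(\mathbf x,\mathbf z)^2\nu(d\mathbf z)$ satisfies $\mathrm EV(\mathbf S(u))\le C$, and the following holds. Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent with law $\nu$. For every $f\in\mathcal F$,*
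$$\hat p_u(\mathbf x)=\frac1n\sum_{j=1}^nw(\mathbf x,\mathbf Z_j)f(\mathbf Z_j)\tag{2}$$
*is unbiased for $p_u^f(\mathbf x)$ at almost every state $\mathbf x$, and*
$$\mathrm E\sup_{t\le u}\,(\hat p_t-p_t^f)^2(\mathbf S(t))\le C/n .$$

In risk classification, a state is dangerous if $p_u^f(\mathbf x)>\alpha$. Fix a margin $\Delta>0$. Divide the scenarios into groups of size $g(\mathbf x)=\lceil4V(\mathbf x)/\Delta^2\rceil$. Compare each group's estimate (2) with $\alpha$, and take a majority vote.

**Corollary 2.** *In the setting of Theorem 2, at almost every state with $|p_u^f(\mathbf x)-\alpha|\ge\Delta$, the misclassification probability is at most $\exp(-\lfloor n/g(\mathbf x)\rfloor/8)$.*

Markov's inequality gives $V(\mathbf S(u))\le C/\delta$ with probability at least $1-\delta$. On that event, the exponent is bounded below independently of the pool size.

## 5. Lower Bounds

Let $\mathrm{MSE}^*(n,d)$ be the smallest worst-case mean squared error at date $u$. The minimum is over all offline methods, including randomized ones that choose scenarios sequentially. The worst case is over the indicated class of indicator functions.

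**Proposition 1.**

*(a) Under Assumption 1, for symmetric indicators, $\mathrm{MSE}^*(n,d)\ge1/(16n)$.*

*(b) Let the names be independent scalar Brownian motions started at zero, and allow all indicators. Put $\varrho=(2/\pi)\arcsin\sqrt{u/T}$. For $1\le k\le d$,*
$$\sqrt{\mathrm{MSE}^*(n,d)}\ge\frac{\varrho^k}{\sqrt{2\pi}}-\sqrt{\frac{2n\log2}{\binom dk}}.$$

*(c) Let $X_i(t)=Ut+W_i(t)$, where the independent common drift $U$ is uniform on $[0,1]$ and is revealed after the offline study. For symmetric indicators and every $n$, $\liminf_{d\to\infty}\mathrm{MSE}^*(n,d)\ge1/8$.*

Part (a) shows that Theorem 2 has the optimal order. Part (b) shows that symmetry cannot simply be dropped. Part (c) shows that general common factors cannot be admitted into the coefficients.

## 6. An Example

Take $d$ independent scalar Brownian motions started at zero, and let $r=u/T$. The conditional expectation operator of one name has singular values $r^{j/2}$, $j\ge0$, with Hermite polynomials as singular functions.

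The ordinary likelihood ratio for reusing a retained path has second moment $(1-r)^{-d}$. After averaging over permutations, the second moment is at most $\prod_{j\ge1}(1-r^j)^{-1}$, by the proof of Lemma 2. At $u=T/2$, these quantities are $2^d$ and less than $3.47$, respectively.

Here the basis is explicit. Symmetric polynomials of degree at most $k$ approximate every $p_u^f$ to mean squared error $r^{k+1}/4$. Their dimension is at most the total number of integer partitions of $0,\dots,k$. For $k=10$ this is 139, for any $d$. This independent case follows from the known identity; Theorem 1 shows that short bases persist under contagion.

## 7. Conclusions and Future Research

For symmetric losses under Assumption 1, monitoring every date up to $u<T$ requires the same order of portfolio valuations as estimating one unconditional probability. The constant is independent of the pool size.

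Our constants are not explicit and may be very large, especially near the horizon or with many statuses. The basis and weights require no portfolio valuations, but we give no efficient algorithm for computing them under contagion. We also leave open whether retained paths attain exactly the order $1/n$, and which common-factor dynamics preserve Theorem 1.

## Appendix A. Proof of Theorem 1

### A.1. Independent Names

A *field* is a bounded Borel function $\theta:[0,T]\times E\to\mathbb R^m$. Let $Q^\theta$ be the law obtained by replacing $M$ with $\theta$. Under it, the names are independent. Write $P_{s,t}$ and $Q^\theta_{s,t}$ for the transition kernels on $E^d$.

Group the names into *blocks* by initial status, and let $G$ be the group of permutations that preserve each block. For a block, let $q_t$ be the average of the laws of its names at time $t$ under $Q^\theta$. Let $\pi_t^\theta$ be the product measure that gives each name the $q_t$ of its block. Then $\pi^\theta_sQ^\theta_{s,t}=\pi^\theta_t$. Write $L^2_G$ for the $G$-invariant part of an $L^2$ space.

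**Lemma 1.** *Fix $0\le s<t\le T$. The one-name transition operator $A:L^2(q_t)\to L^2(q_s)$ has singular values $1=\sigma_0\ge\sigma_1\ge\cdots$ satisfying $\sum_j\sigma_j^2\le C$ and $\sigma_1\le1-1/C$. The constant may depend on $s,t$, but not on $\theta$ or the block.*

*Proof.* Consider first a Brownian motion with Borel drift bounded by $B$. Over a period of length $h\le T$, its transition density lies between $C^{-1}h^{-a/2}e^{-C|z-x|^2/h}$ and $Ch^{-a/2}e^{-|z-x|^2/(Ch)}$ (Aronson 1968, Menozzi et al. 2021).

Apply this on $[t-h,t]$. The position at time $t-h$ is within $BT$ of the position at time $s$ plus an $N(0,(t-s-h)I)$ vector. Integrating bounds the density over $[s,t]$, above and below, by multiples of Gaussian densities with variances $t-s+O(h)$. Taking $h$ small, we find that for every $\delta>0$ the density lies between
$$C_\delta^{-1}e^{-(1+\delta)|z-x|^2/(2(t-s))}\quad\text{and}\quad C_\delta\, e^{-(1-\delta)|z-x|^2/(2(t-s))}.\tag{3}$$

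The same bounds hold for $(X,R)$ whenever the final status is reachable from the initial one; otherwise the density is zero. To see this, replace all rates by one. The status path is then independent of $W$, and (3) applies conditionally on it. Relative to this law, the original law has density between $C^{-1-D}$ and $C^{1+D}$, where $D$ is the number of jumps. The variable $D$ has all exponential moments, so we may average over the status path.

The initial positions are bounded. Hence $q_t$ satisfies (3) with $x=0$ and $s=0$, on the statuses reachable from the block's initial status $r_0$.

Let $k$ be the transition density relative to $q_t$. We claim that $\|k\|_{L^p(q_s\otimes q_t)}\le C$ for some $p>2$. For $s>0$, the bounds above dominate the integrand by a Gaussian function. At $p=2$ and $\delta=0$, its exponent is $-1/2$ times
$$\frac{2|z-x|^2}{t-s}+\frac{|x|^2}{s}-\frac{|z|^2}{t}.$$
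The minimum over $x$ is $(2/(s+t)-1/t)|z|^2$, so this form is positive definite. It remains so for small $\delta$ and $p-2$. For $s=0$, the variable $x$ is bounded and the corresponding form is $|z|^2/t$. The claim follows, and with it $\sum_j\sigma_j^2=\|k\|_2^2\le C$.

For the gap, we may suppose that $\sigma_1\ge1/2$. Let $\phi\in L^2(q_s)$ and $\psi\in L^2(q_t)$ be corresponding singular functions with mean zero and norm one. Since $\psi=A^*\phi/\sigma_1$, we have $\|\psi\|_p\le C$.

Let $K\subset E$ be the set of states with position in a large fixed ball. By Hölder's inequality and (3), we can choose the ball so that $\int_K(\psi-c)^2dq_t\ge1/2$ for every real $c$. We can also ensure that $K_0=K\cap\{r=r_0\}$ has $q_s(K_0)\ge1/C$. By (3), $k\ge1/C$ almost everywhere on $K_0\times K$. Therefore
$$2(1-\sigma_1)=\iint(\phi(x)-\psi(z))^2k(x,z)\,q_s(dx)q_t(dz)\ge1/C.\qquad\square$$

**Lemma 2.** *For fixed $0\le s<t\le T$, there is a constant $H$, independent of $d$, $\theta$, and the initial states, such that:*

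*(a) $Q^\theta_{s,t}:L^2_G(\pi_t^\theta)\to L^2_G(\pi_s^\theta)$ has Hilbert–Schmidt norm at most $H$.*

*(b) The $G$-average of $Q^\theta_{0,t}(\mathbf S(0),\cdot)$ has a density relative to $\pi_t^\theta$ with $L^2$ norm at most $H$.*

*Proof.* Both norms multiply over the at most $|\mathcal R|$ blocks. So consider one block, of size $N$. Let $h_N$ be the complete homogeneous symmetric polynomial of degree $N$. Lemma 1 gives
$$h_N(\sigma_0^2,\sigma_1^2,\dots)\le\prod_{j\ge1}(1-\sigma_j^2)^{-1}\le\exp\Big(\frac{\sum_{j\ge1}\sigma_j^2}{1-\sigma_1^2}\Big)\le C.\tag{4}$$

On symmetric functions, the singular values of $A^{\otimes N}$ are the products $\sigma_{j_1}\cdots\sigma_{j_N}$ with $j_1\le\dots\le j_N$. Their squares sum to the left side of (4), proving (a).

For (b), we use the argument of Han and Niles-Weed (2024), with $s=0$. Let $k_i=k(S_i(0),\cdot)$, and let $\Sigma$ be their Gram matrix in $L^2(q_t)$. The density is the symmetrization of $k_1\otimes\cdots\otimes k_N$. Its squared norm is $\operatorname{per}(\Sigma)/N!$, where per denotes the permanent.

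Let $\xi$ be a circular complex Gaussian vector with covariance $\Sigma$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}(\Sigma)=\mathrm E\prod_i|\xi_i|^2\le\mathrm E\Big(\frac1N\sum_i|\xi_i|^2\Big)^N .$$
The nonzero eigenvalues of $\Sigma/N$ are those of $AA^*$. The last average thus has the law of $\sum_j\sigma_j^2e_j$, with independent unit exponentials $e_j$. Its $N$th moment is $N!\,h_N(\sigma_0^2,\sigma_1^2,\dots)$, and (4) applies. $\square$

### A.2. Compressing the Interaction

For a field $\theta$, define
$$\mathcal E^\theta_{s,t}=\sum_{i=1}^d\int_s^t|M-\theta|^2(v,S_i(v))\,dv .$$
Let $\Psi^\theta_{s,t}$ be the likelihood ratio of $P$ to $Q^\theta$ for the path on $[s,t]$, given its starting point. For each $\tau>1$, there is $c_\tau>0$, independent of $\theta$ and $d$, such that
$$(\Psi^\theta_{s,t})^\tau\exp(-c_\tau\mathcal E^\theta_{s,t}),\quad t\ge s,\quad\text{is a }Q^\theta\text{-supermartingale}.\tag{5}$$
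Indeed, mark the coefficients under $Q^\theta$ with primes. By Girsanov's formula, $\Psi^\tau$ is a positive local martingale times the exponential of a time integral. The integrand is a sum of terms
$$\tfrac12\tau(\tau-1)|b-b'|^2\quad\text{and}\quad\lambda^\tau(\lambda')^{1-\tau}-\tau\lambda+(\tau-1)\lambda'.$$
Taylor's theorem and Assumption 1 bound each term by a multiple of $|M-\theta|^2$.

**Lemma 3.** *For every $\eta>0$, there is $C$ such that, for all $d$ and $\ell>0$, some set $\Theta$ of at most $C$ fields satisfies*
$$P\Big\{\min_{\theta\in\Theta}\mathcal E^\theta_{0,T}>\eta\ell\Big\}\le Ce^{-\ell}.$$

*Proof.* Constants written $C_0$ do not depend on $\eta$ or on the approximation parameters chosen below.

*Step 1: Centering.* Consider the map
$$\theta\mapsto\frac1d\sum_j\mathrm E_{Q^\theta}\,\kappa(t,x,S_j(t)).$$
Under two fields, the laws of one name up to time $t$ have relative entropy at most $C_0\int_0^t\|\theta-\theta'\|_v^2\,dv$. Here $\|\cdot\|_v$ is the supremum norm on $[0,v]\times E$. By Pinsker's inequality, the squared $\|\cdot\|_t$ distance between the two images obeys a bound of the same form. Picard iteration therefore gives a fixed point $\bar\theta$, as in Lacker (2018).

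Put $Q=Q^{\bar\theta}$ and $\mathcal E=\mathcal E^{\bar\theta}$. Since $\mathcal E_{0,T}\le4B^2Td$, the set $\{\bar\theta\}$ suffices unless
$$d\ge\eta\ell/(4B^2T).\tag{6}$$
We assume (6) from now on.

*Step 2: Reduction to $Q$.* We use a change of measure over short periods, in the spirit of Della Maestra and Hoffmann (2022). Given $S_i$, the vector $d(M-\bar\theta)(t,S_i(t))$ is, under $Q$, a sum of $d-1$ independent centered bounded vectors and one bounded vector. Hoeffding's inequality gives
$$\mathrm E_Q\exp\big(d|M-\bar\theta|^2(t,S_i(t))/C_0\big)\le2 .$$
Jensen's inequality over $i$ and time then gives $\mathrm E_Q\exp(\mathcal E_{t,t+h}/(C_0h))\le2$.

Choose an integer $k_0$ so that $h=T/k_0$ satisfies $1/(2C_0h)\ge c_2+1$. For $1\le k\le k_0$, let
$$A_k=\{\mathcal E_{0,(k-1)h}<2^{k-1}\ell,\ \ \mathcal E_{0,kh}\ge2^k\ell\}.$$
This event is determined by the path stopped when $\mathcal E_{0,\cdot}$ reaches $2^k\ell$. By (5) at that stopping time and Cauchy–Schwarz,
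$$P(A_k)\le e^{c_22^{k-1}\ell}Q(A_k)^{1/2}\le\sqrt2\,e^{-\ell}.$$
The events $A_k$ cover $\{\mathcal E_{0,T}\ge2^{k_0}\ell\}$. Applying (5) again, we obtain for every event $A$
$$P(A)\le\sqrt2\,k_0e^{-\ell}+e^{c_22^{k_0-1}\ell}Q(A)^{1/2}.$$
It therefore suffices to bound the $Q$-probability of failure by $Ce^{-\Lambda\ell}$, where $\Lambda=c_22^{k_0}+2$ does not depend on $\eta$.

*Step 3: Finitely many features.* Let $\delta,\delta_1>0$. We construct a partition $\Gamma_1,\dots,\Gamma_K$ of the one-name path space and functions $a_k$ with $|a_k|\le B$. Neither depends on $d$ or the initial states. Given these, put
$$g(t,x,\omega)=\kappa(t,x,\omega(t))-\sum_ka_k(t,x)\mathbf 1\{\omega\in\Gamma_k\}.$$
Let $\mathcal N$ be the set of $(t,x)$ for which $\mathrm E_Q\exp(|g(t,x,S_j)|^2/\delta^2)>2$ for some $j$. Put $O_i=\int_0^T\mathbf 1_{\mathcal N}(t,S_i(t))\,dt$. The construction will ensure
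$$\mathrm E_QO_i\le\delta_1\quad\text{for every }i.\tag{7}$$

Take $0<t_0<\min(T,\delta_1/2)$, and set $a_k=0$ before $t_0$. The Gaussian upper bound provides a fixed probability measure $\mu$ on $E$ such that the law of $S_j(t)$ is at most $C(t_0)\mu$ for all $j$ and $t\in[t_0,T]$. Let $\mathbb W$ be the law on $[t_0,T]$ of a driftless name with unit rates, started from $\mu$. By Girsanov's theorem, the law of each $S_j$ on $[t_0,T]$ has a density with $L^2(\mathbb W)$ norm at most $C(t_0)$.

For $t\ge t_0$, let $a_k(t,x)$ be the $\mathbb W$-average of $\kappa(t,x,\omega(t))$ over $\Gamma_k$, or zero on a null cell. Along a refining sequence of finite partitions that generates the paths on $[t_0,T]$, martingale convergence gives
$$\int_{t_0}^T\!\!\iint|g|^2\,d\mathbb W\,d\mu\,dt\to0.\tag{8}$$
Because $|g|\le2B$, membership in $\mathcal N$ forces $\mathrm E_Q|g(t,x,S_j)|^2\ge c(\delta)>0$ for some $j$. For $t\ge t_0$, Cauchy–Schwarz then forces $\int|g(t,x,\cdot)|^2d\mathbb W\ge c(\delta,t_0)>0$. By (8), this part of $\mathcal N$ has arbitrarily small $dt\otimes\mu$ measure once the partition is fine enough. This proves (7).

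*Step 4: Rounding.* Define
$$\zeta_k=d^{-1/2}\sum_j\big(\mathbf 1\{S_j\in\Gamma_k\}-Q\{S_j\in\Gamma_k\}\big),$$
$$\Delta_i(t)=d^{-1/2}\sum_{j\ne i}\big(g(t,x,S_j)-\mathrm E_Qg(t,x,S_j)\big)\Big|_{x=S_i(t)}.$$
Then
$$\Big|\sqrt d\,(M-\bar\theta)(t,S_i(t))-\sum_ka_k(t,S_i(t))\zeta_k-\Delta_i(t)\Big|\le4B.\tag{9}$$

Let $\beta=\delta$ off $\mathcal N$ and $\beta=3B$ on $\mathcal N$. Given $S_i$, the summands of $\Delta_i(t)$ are independent, centered, and sub-Gaussian at scale $C_0\beta(t,S_i(t))$. Thus $U_i(t)=|\Delta_i(t)|^2/\beta(t,S_i(t))^2$ satisfies $\|U_i(t)\|_{L^p(Q)}\le C_0p$ for $p\ge2$. By Minkowski's inequality, so does
$$U=\Big(\frac1d\sum_i\int_0^TU_i(t)^2dt\Big)^{1/2}.$$

Each of the following conditions fails with $Q$-probability at most $Ce^{-\Lambda\ell}$:
$$U\le C_0\Lambda\ell,\qquad\max_k|\zeta_k|\le\sqrt{\Lambda\ell},\qquad\frac1d\sum_iO_i\le\delta^4.\tag{10}$$
The first bound follows from the moments of $U$, and the second from Hoeffding's inequality. For the third, put $D=4B^2T\Lambda/\eta$. Choose $\delta_1$ so small that (7) and $O_i\le T$ imply $\mathrm E_Q\exp((D+1)O_i/\delta^4)\le2$. The $O_i$ are independent, so the failure probability is at most $e^{-Dd}$. By (6), this is at most $e^{-\Lambda\ell}$.

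On (10), Cauchy–Schwarz gives
$$\frac1d\sum_i\int_0^T|\Delta_i|^2dt\le U\,(T\delta^4+81B^4\delta^4)^{1/2}\le C_0\delta^2\ell .$$
Let $\Theta$ consist of the fields $\bar\theta+d^{-1/2}\sum_ka_kz_k$, where each $z_k$ ranges over a grid of mesh $\delta\sqrt\ell/K$ in $[-\sqrt{\Lambda\ell},\sqrt{\Lambda\ell}]$. Its size is bounded independently of $d$ and $\ell$.

Round each $\zeta_k$ to the grid. By (9), the resulting field satisfies $\mathcal E^\theta_{0,T}\le C_0\delta^2\ell+C_0$. We choose $\delta$, before $\delta_1$ and the partition, so that $C_0\delta^2\le\eta/2$. This proves the lemma for $\ell\ge2C_0/\eta$. For smaller $\ell$, enlarge $C$. $\square$

**Lemma 4.** *For every $\eta\in(0,1]$, there is $C$ such that, for all $d$ and $\varepsilon\in(0,1)$, some set $\Theta$ of at most $C$ fields has the following property. For all $s<t$, there are nonnegative kernels $K^\theta_{s,t}$, commuting with permutations, such that*
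$$K^\theta_{s,t}\le\varepsilon^{-\eta}Q^\theta_{s,t},\qquad K_{s,t}:=\sum_{\theta\in\Theta}K^\theta_{s,t}\le P_{s,t},\qquad\mathrm E(1-K_{s,t}1)(\mathbf S(s))\le C\varepsilon .$$

*Proof.* Put $\ell=\log(1/\varepsilon)$ and $\tau=1+2/\eta$. Take $\Theta$ from Lemma 3, with $1/c_\tau$ in place of $\eta$. Conditionally on any state at time $s$, (5) gives
$$P\{\Psi^\theta_{s,t}>e^{\eta\ell},\ \mathcal E^\theta_{s,t}\le\ell/c_\tau\}\le e^{-(\tau-1)\eta\ell}e^{\ell}=\varepsilon.$$
Hence, with probability at least $1-C\varepsilon$, some $\theta\in\Theta$ has $\Psi^\theta_{s,t}\le\varepsilon^{-\eta}$.

Order $\Theta$. Let $K^\theta_{s,t}(\mathbf x,A)$ be the probability, starting from $\mathbf x$, that $\theta$ is the first such field and $\mathbf S(t)\in A$. The three inequalities follow. The kernels commute with permutations because the dynamics and the likelihood ratios are symmetric in the names. $\square$

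### A.3. Completing the Proof

Fix an integer $J\ge1$, and put $t_j=u+j(T-u)/J$ for $0\le j\le J$. Let $H\ge1$ satisfy Lemma 2 on $[0,u]$ and on each $[t_{j-1},t_j]$. Given $\varepsilon\in(0,1)$, apply Lemma 4 with $\eta=1/J$. Write $K_j$ and $K_j^\theta$ for its kernels on $[t_{j-1},t_j]$.

*Truncation.* For $f\in\mathcal F$,
$$0\le p_u^f-K_1\cdots K_Jf\le1-K_1\cdots K_J1=\sum_{j=1}^JK_1\cdots K_{j-1}(1-K_j1).$$
The difference is at most one. Since $K_j\le P_{t_{j-1},t_j}$, Lemma 4 gives
$$\mathrm E(p_u^f-K_1\cdots K_Jf)^2(\mathbf S(u))\le C\varepsilon.\tag{11}$$

*Low rank.* Take $\boldsymbol\theta=(\theta_0,\dots,\theta_J)\in\Theta^{J+1}$. Form the field equal to $\theta_0$ before $u$ and to $\theta_j$ on the $j$th later period. Let $\pi_t$ be its product measures. The measure $\pi_u=\pi_u^{\theta_0}$ depends only on $\theta_0$.

A kernel that commutes with $G$ acts on invariant functions through its $G$-averaged density. This density is invariant in both variables, so its $L^2$ norm is the Hilbert–Schmidt norm on invariant functions. Consequently, that norm is monotone for nonnegative kernels. By Lemmas 2(a) and 4,
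$$K_j^{\theta_j}:L^2_G(\pi_{t_j})\to L^2_G(\pi_{t_{j-1}})$$
has Hilbert–Schmidt norm at most $\varepsilon^{-1/J}H$. Its $(k+1)$st singular value is therefore at most $\varepsilon^{-1/J}H/\sqrt k$.

Singular values indexed from one satisfy $s_{i+j-1}(AA')\le s_i(A)s_j(A')$. With $k=\lceil H^2\varepsilon^{-8/J}\rceil$, this yields
$$s_{Jk+1}\big(K_1^{\theta_1}\cdots K_J^{\theta_J}\big)\le\big(\varepsilon^{-1/J}H/\sqrt k\big)^J\le\varepsilon^3.$$
Every $f\in\mathcal F$ has norm at most one in $L^2_G(\pi_T)$. Hence there is a space $\mathcal W_{\boldsymbol\theta}$ of invariant functions, of dimension at most $Jk$, such that
$$\inf_{v\in\mathcal W_{\boldsymbol\theta}}\big\|K_1^{\theta_1}\cdots K_J^{\theta_J}f-v\big\|_{L^2(\pi_u^{\theta_0})}\le\varepsilon^3\quad\text{for all }f\in\mathcal F.\tag{12}$$

*Return to the true law.* Let $\bar P$ be the $G$-average of the law of $\mathbf S(u)$. It gives invariant functions the same integrals as that law. Comparing densities, partition $E^d$ into invariant sets $D_\theta$, $\theta\in\Theta$, and $D_*$ such that
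$$\bar P\le\varepsilon^{-4}\pi_u^\theta\ \text{ on }D_\theta,\qquad\pi_u^\theta\le\varepsilon^4\bar P\ \text{ on }D_*\text{ for every }\theta.$$
Lemma 4 on $[0,u]$, Lemma 2(b), and Cauchy–Schwarz give
$$\bar P(D_*)\le C\varepsilon+\sum_\theta\varepsilon^{-1/J}H\,\pi_u^\theta(D_*)^{1/2}\le C\varepsilon.\tag{13}$$

Let $\mathcal V$ be the sum of the spaces $\mathbf 1_{D_{\theta_0}}\mathcal W_{\boldsymbol\theta}$ over all $\boldsymbol\theta$. Its dimension is at most $|\Theta|^{J+1}Jk\le C\varepsilon^{-8/J}$.

Expand the product $K_1\cdots K_J$ and use (12). The function $\mathbf 1_{D_*^c}K_1\cdots K_Jf$ is then within $|\Theta|^{J+1}\varepsilon^{-2}\varepsilon^3$ of $\mathcal V$ in $L^2(\bar P)$. Together with (11) and (13), this shows that every $p_u^f$ is within squared distance $C\varepsilon$ of $\mathcal V$.

Finally, take $J\ge8\gamma$ and $\varepsilon=(C/N)^{J/8}$. For the bounded range of $N$ in which this is not below one, use the zero space and enlarge $C$. $\square$

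## Appendix B. Estimation and Classification

**Proof of Corollary 1.** We use theorem 11.3 of Györfi et al. (2002). For responses in $[0,1]$, it bounds the mean squared error of truncated least squares over an $N$-dimensional space by
$$c\,N(1+\log n)/n+8\inf_v\mathrm E(p_u^f-v)^2(\mathbf S(u)),$$
where $c$ is universal. Apply Theorem 1 with $1/(1+\gamma)<\eta$ and $N=\lceil n^{1/(1+\gamma)}\rceil$, and then use (1). $\square$

**Proof of Theorem 2.** We follow the classical passage from fast approximation to a summable expansion (see Pietsch 1987). Work in $L^2$ of the law of $\mathbf S(u)$.

Apply Gram–Schmidt successively to $\mathcal V_1,\mathcal V_2,\mathcal V_4,\dots$, taken from Theorem 1 with $\gamma=4$. This gives orthonormal functions $e_j$ whose closed span contains every $p_u^f$. At most $2^k$ of them are added with $\mathcal V_{2^k}$. For $k\ge1$, these are orthogonal to $\mathcal V_{2^{k-1}}$, so
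$$\sup_{f\in\mathcal F}|\langle p_u^f,e_j\rangle|\le C4^{-k}.$$

Let $g_j(\mathbf S(T))$ be the conditional expectation of $e_j(\mathbf S(u))$ given the unordered terminal states. Let $P_T$ be the law of $\mathbf S(T)$. Then $\langle p_u^f,e_j\rangle=\int fg_j\,dP_T$.

The indicators of $\{g_j>0\}$ and $\{g_j<0\}$ belong to $\mathcal F$. Hence $\|g_j\|_{L^1(P_T)}\le C4^{-k}$. It follows that $g=\sum_j|g_j|$ has integral $c\le C$. Taking $f=1$ shows that $c>0$. Define
$$\nu=\frac gc\,P_T,\qquad w(\mathbf x,\mathbf z)=c\sum_je_j(\mathbf x)\frac{g_j(\mathbf z)}{g(\mathbf z)}.$$
The series converges in $L^2$ of the product law, and orthonormality gives $\mathrm Ew(\mathbf S(u),\mathbf z)^2\le c^2$. Moreover,
$$\int w(\cdot,\mathbf z)f(\mathbf z)\,\nu(d\mathbf z)=\sum_je_j\langle p_u^f,e_j\rangle=p_u^f .$$
Thus (2) is unbiased, with variance at most $V(\mathbf x)/n$, and $\mathrm EV(\mathbf S(u))\le c^2$. Inequality (1) completes the proof. $\square$

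**Proof of Corollary 2.** By Chebyshev's inequality, each group votes incorrectly with probability at most $1/4$. The groups are independent, so Hoeffding's inequality gives the bound. $\square$

## Appendix C. Proof of Proposition 1

All three parts use standard averaging over a random $f$ (see Novak 1988). We may assume that estimates lie in $[0,1]$.

(a) The sum of the first coordinates of the $X_i(T)$ has a density. Its quantiles split $E^d$ into $2n$ symmetric sets of equal probability. Give these sets independent fair labels in $\{0,1\}$.

Any method leaves at least $n$ labels unseen. Given the data, $p_0^f$ therefore has variance at least $n\cdot\frac14(2n)^{-2}=1/(16n)$. Averaging $\hat p_u$ over the law of $\mathbf S(u)$ estimates $p_0^f$ with no larger mean squared error. This proves (a).

(b) For $|I|=k$, put $\chi_I(\mathbf z)=\prod_{i\in I}\operatorname{sign}z_i$, and let $N=\binom dk$. Take $\xi\sim N(0,I_N)$ and $f=\mathbf 1\{\sum_I\xi_I\chi_I>0\}$.

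The $\chi_I$ are orthonormal under the law of $\mathbf S(u)$. Let $v$ and $\hat v$ be the coefficient vectors of $p_u^f$ and $\hat p_u$. The signs of one name at times $u$ and $T$ have correlation $\varrho$, so $v_I=\varrho^k\int f\chi_I\,dP_T$. Hence $\mathrm E\,\xi^\top v=\varrho^k\sqrt{N/(2\pi)}$.

Given the method's random seed, $\hat v$ takes at most $2^n$ values, each of norm at most one. The Gaussian maximal inequality gives $\mathrm E\,\xi^\top\hat v\le\sqrt{2n\log2}$. By Cauchy–Schwarz and Bessel's inequality, $\mathrm E\,\xi^\top(v-\hat v)$ is at most $\sqrt N$ times the root mean squared error. This proves (b).

(c) Split the real line into $2n$ intervals of equal $U$-probability, and give them independent fair labels. Let $f$ be the label of the interval containing $(dT)^{-1}\sum_iX_i(T)$.

This average converges to $U$ in probability. Hence the conditional exceedance probability converges in $L^2$ to the label of $U$, uniformly over labelings. With probability at least $1/2$, the offline method has not seen that label. Its mean squared error for the label is thus at least $1/8$. $\square$

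## References

Aronson DG (1968) Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22(4):607–694.

Austin T (2019) The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47(6):4002–4023.

Bai Z, Hsing T (2005) The broken sample problem. *Probab. Theory Related Fields* 131(4):528–552.

Bietti A, Venturi L, Bruna J (2021) On the sample complexity of learning under geometric stability. *Adv. Neural Inform. Processing Systems* 34.

Broadie M, Du Y, Moallemi CC (2015) Risk estimation via regression. *Oper. Res.* 63(5):1077–1097.

Cai X, Yang Y, Jiang G (2020) Online risk measure estimation via natural gradient boosting. *Proc. 2020 Winter Simulation Conf.*

Della Maestra L, Hoffmann M (2022) Nonparametric estimation for interacting particle systems: McKean–Vlasov models. *Probab. Theory Related Fields* 182:551–613.

Eldan R (2018) Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28(6):1548–1596.

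Feng M, Staum J (2017) Green simulation: Reusing the output of repeated experiments. *ACM Trans. Modeling Comput. Simulation* 27(4).

Fernandez-Arjona L, Filipović D (2022) A machine learning approach to portfolio pricing and risk management for high-dimensional problems. *Math. Finance* 32(4).

Giesecke K, Spiliopoulos K, Sowers RB (2013) Default clustering in large portfolios: Typical events. *Ann. Appl. Probab.* 23(1):348–385.

Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression* (Springer, New York).

Han Y, Niles-Weed J (2024) Approximate independence of permutation mixtures. arXiv preprint.

Hong LJ, Juneja S, Liu G (2017) Kernel smoothing for nested estimation with application to portfolio risk measurement. *Oper. Res.* 65(3):657–673.

Jiang G, Hong LJ, Nelson BL (2019) Online risk monitoring using offline simulation. *INFORMS J. Comput.*, doi:10.1287/ijoc.2019.0892.

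Jiao S, Wu Y, Xu J (2025) The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv preprint.

Lacker D (2018) On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Comm. Probab.* 23.

Menozzi S, Pesce A, Zhang X (2021) Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272:330–369.

Novak E (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis* (Springer, Berlin).

Pietsch A (1987) *Eigenvalues and s-Numbers* (Cambridge University Press, Cambridge).

Sirignano J, Giesecke K (2018) Risk analysis for large pools of loans. *Management Sci.* 65(1):107–121.

Spiliopoulos K, Sirignano JA, Giesecke K (2014) Fluctuation analysis for the loss from default. *Stochastic Process. Appl.* 124(7):2322–2362.

Wang W, Wang Y, Zhang X (2024) Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. *Management Sci.* 70(12).

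Zhang K, Liu G, Wang S (2017) Portfolio risk measurement via stochastic mesh. *Proc. 2017 Winter Simulation Conf.*
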